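# Optimal Regret for Online Non-convex Optimization with Long-term Non-convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Follow-the-Perturbed-Leader algorithm that randomizes both the decision and the Lagrange multipliers is developed for online problems with Lipschitz, non-convex targets and long-term constraints. For the expected static average regret of such problems, Pan, Xu and Huang gave the rate $T^{-1/9}$, using $\lceil T^{2/9}\rceil$ offline oracle calls per period on a connected domain. For a fixed number of constraints, the new algorithm attains $O(\sqrt{d/T})$ with one call per period, on every compact subset of $\mathbb R^d$ and against adaptive adversaries. This rate is optimal in both $T$ and $d$. The minimax regret is also determined, up to a universal constant, as a function of the number of constraints and the multiplier bound. For unbounded multipliers, the optimal rate in $T$ is $T^{-\alpha/2}$, where $\alpha$ is the Hölder exponent of the offline optimal value.

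**Keywords:** Online learning, Long-term constraints, Non-convex optimization, Primal-dual perturbation, Minimax regret

## 1 Introduction

In each period $t=1,\dots,T$, a learner selects a point $x_t$ of a nonempty compact set $\mathcal X\subset\mathbb R^d$. It is then shown a target function $f_t$ and constraint functions $c_{1t},\dots,c_{It}$. No convexity is assumed. The learner is compared with the hindsight program

$$
\min_{x\in\mathcal X}\ \frac1T\sum_{t=1}^T f_t(x)\qquad\text{s.t.}\qquad \frac1T\sum_{t=1}^T c_{it}(x)\le b_i,\quad i=1,\dots,I. \tag{1}
$$

We write $g_{it}=c_{it}-b_i$, and call a sequence of functions *feasible* if (1) has a feasible point. The following assumptions hold throughout, with known constants $R,G,B>0$.

**Assumption 1.** Every $x\in\mathcal X$ satisfies $\|x\|_1\le R$. All $f_t$ and $g_{it}$ are $G$-Lipschitz in the $\ell_1$-norm, and $|g_{it}|\le B$.

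**Assumption 2.** The functions of period $t$ may depend on everything that happened before period $t$, but not on the learner's random draws in period $t$.

Assumption 1 lists the bounds used by Pan, Xu and Huang [1, Sections 1 and 4]. Assumption 2 includes their oblivious adversary. Our lower bounds use only feasible, oblivious sequences.

### 1.1 Prior Work

Mannor, Tsitsiklis and Yu [2] showed that, under adversarial constraints, a learner generally cannot both match the hindsight optimum and satisfy the constraints on average. Later work therefore changes the assumptions or the criterion. Castiglioni et al. [3] compete with a fraction of the optimum. Zhang, Liu and Xiao [4] bound Karush–Kuhn–Tucker residuals for smooth problems. Sinha and Vaze [5] treat convex problems with a comparator that is feasible in every period.

The criterion used here compares the learner's payoff with the min-max value of the cumulative Lagrangian. It originates in the saddle-point regret of Rivera Cardoso et al. [6, 7], who obtained the average rate $\tilde O(T^{-1/2})$ for convex-concave payoffs. Their analysis relies on saddle points, as does the recent work of Vyas and Bullins [8].

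The closest work is [1], which carries this criterion to Problem (1), where a saddle point need not exist. Its algorithm, FTPRL, uses exponential noise in the primal variable and a deterministic logarithmic regularizer in the dual variable. Theorem 1 of [1] states the rate $O((\log d+1)T^{-1/9})$ for connected $\mathcal X$, with $\lceil T^{2/9}\rceil$ oracle calls per period. The last step of each period solves an equation that involves the functions of that same period. We know of no later improvement of this theorem.

Without constraints, Agarwal, Gonen and Hazan [9] showed that the perturbed leader of Kalai and Vempala [10] has average regret $\mathrm{poly}(d)\,T^{-1/3}$ for non-convex Lipschitz losses. Suggala and Netrapalli [11] improved this to $O(d^{3/2}T^{-1/2})$, and Charikar, Pabbaraju and Tewari [12] made it adaptive to curvature. These bounds do not transfer to (1) by maximizing out the multipliers, because the resulting loss increments can have Lipschitz constants of order $t$.

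We borrow several techniques. Gaussian smoothing of the hindsight value follows Abernethy et al. [13], quadratic smoothing of a maximum follows Nesterov [14], and perturbation through features of the decision appears in Dudík et al. [15]. Buzaglo and Hazan [16] also control a Gaussian perturbed leader through its near-optimal points, in a classification problem. Section 5.2 uses the minimax duality method of [17, 18].

### 1.2 Main Contributions of the Paper

1. **Algorithm design.** We add random noise to the constraint thresholds as well as to the target. The algorithm makes one approximate oracle call per period. It needs no knowledge of $T$, no connectedness, and no access to the current functions.

2. **Optimal guarantee.** Theorem 1 improves the rate from $T^{-1/9}$ to $T^{-1/2}$, in expectation and with high probability. The key step, Lemma 3, shows that near-optimal decisions and their best-response multipliers are close to each other, even without a saddle point.

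3. **Limits of learnability.** Theorem 2 determines the minimax regret and shows that the factor $\sqrt d$ is necessary. Theorem 3 gives the optimal rate for unbounded multipliers. Proposition 1 shows that, without dual noise, no fixed regularizer and linear primal perturbation can beat $T^{-1/4}$.

### 1.3 Outline of the Paper

Section 2 defines the regret, and Section 3 states the algorithm and the results. Sections 4 and 5 prove Theorems 1 and 2, and Section 6 concludes. The appendices prove Theorem 3 and Proposition 1.

## 2 Regret Formulation

Together with $x_t$, the learner selects multipliers $y_t\in\mathcal Y=[0,y_{\max}]^I$. For $y=(\gamma_1,\dots,\gamma_I)$, put

$$
L_t(x,y)=f_t(x)+\sum_{i=1}^I\gamma_i\,g_{it}(x),\qquad F_t=\sum_{\tau\le t}L_\tau,\qquad F_0=0,\qquad P=Iy_{\max}.
$$

For a continuous function $K$ on $\mathcal Z=\mathcal X\times\mathcal Y$, let $V(K)=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}K(x,y)$. The functional $V$ is monotone and commutes with adding constants. Hence, for continuous $h$,

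$$
\min_{\mathcal Z}h\ \le\ V(K+h)-V(K)\ \le\ \max_{\mathcal Z}h. \tag{2}
$$

**Definition 1** ([1]). The *Expected Static Average (ESA) regret* is

$$
\mathfrak R_T=\frac1T\,\mathbb E\,\Big|\sum_{t=1}^TL_t(x_t,y_t)-V(F_T)\Big|.
$$

This is the quantity analyzed in [1]. That paper first defines the regret with multipliers in $[0,\infty)^I$, and then passes to the box $\mathcal Y$. We keep the two versions apart. Let $v(r)$ be the optimal value of (1) with every $b_i$ replaced by $b_i+r$. For feasible sequences, the unbounded version is

$$
\mathfrak R_T^\infty=\mathbb E\,\Big|\frac1T\sum_{t=1}^TL_t(x_t,y_t)-v(0)\Big|.
$$

Both quantities measure how well the Lagrangian payoff tracks the hindsight value. Neither bounds the target regret and the constraint violation separately, which is impossible in general [2].

## 3 The Algorithm and Main Results

Let $A=(1+P)G$ and $\beta=B\sqrt I$. Define

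$$
\phi(x)=2\sqrt R\,\Big(\operatorname{sgn}(x^{(j)})\sqrt{|x^{(j)}|}\Big)_{j\le d},\qquad \Phi(x,y)=\big(A\phi(x),\ \beta y\big)\in\mathbb R^{d+I},
$$

where $x^{(j)}$ is the $j$th coordinate of $x$. The map $\phi$ is a rescaling of the classical Mazur map from $\ell_1$ to $\ell_2$.

> **Algorithm 1: Follow the Doubly Perturbed Leader**
>
> Parameters: oracle accuracy $\varepsilon\ge0$, $\ \sigma_t=2\sqrt t$, $\ \mu_t=4\beta\sqrt t/y_{\max}$.
>
> For $t=1,2,\dots$:
>
> 1. Draw a fresh standard Gaussian vector $\xi_t=(\theta_t,\eta_t)\in\mathbb R^d\times\mathbb R^I$.
> 2. Form $K_t(x,y)=F_{t-1}(x,y)+\sigma_t\,\xi_t^\top\Phi(x,y)-\frac{\mu_t}2\|y\|_2^2$.
> 3. Obtain from the oracle a point $x_t$ with $\max_yK_t(x_t,y)\le V(K_t)+\varepsilon$.
> 4. Play $x_t$ and $y_t=\arg\max_yK_t(x_t,y)$. Then observe $L_t$.

As in [1], the oracle solves a perturbed and regularized global min-max problem. The inner maximizer is explicit. Its $i$th coordinate is the projection of

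$$
\frac1{\mu_t}\Big(\sum_{\tau<t}g_{i\tau}(x)+\sigma_t\beta\,\eta_{it}\Big)
$$

onto $[0,y_{\max}]$. The dual noise is therefore a random shift of the thresholds.

**Theorem 1.** *For every compact $\mathcal X$ and every $T\ge1$, Algorithm 1 satisfies*

$$
\mathfrak R_T\le\frac{16(1+P)GR\sqrt d+7PB\sqrt I}{\sqrt T}+\varepsilon. \tag{3}
$$

*Moreover, with probability at least $1-\delta$, the gap $\frac1T|\sum_tL_t(x_t,y_t)-V(F_T)|$ is at most the right side of (3) plus $(2AR+PB)\sqrt{\log(2/\delta)/(2T)}$.*

**Theorem 2** (Minimax regret). *Let $y_{\max}\ge1$, $B\ge GR$ and $T\ge2$, and set*

$$
\rho_T=\min\Big\{GR,\ \frac{P\,(GR\sqrt d+B)}{\sqrt T}\Big\}.
$$

*(i) If $\mathcal X$ is the $\ell_1$-ball of radius $R$, every algorithm has $\mathfrak R_T\ge\rho_T/2000$ on some feasible oblivious sequence.*

*(ii) For every $\mathcal X$, some algorithm has $\mathfrak R_T\le C\rho_T$ against all adversaries that generate feasible sequences. Here $C$ is a universal constant.*

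**Remark 1** (Implications of Theorems 1 and 2).

*(i) Oracle complexity.* With the other parameters fixed, regret $\epsilon$ takes $O(\epsilon^{-2})$ periods and oracle calls. The bound of [1] requires order $\epsilon^{-9}$ periods and $\epsilon^{-11}$ calls.

*(ii) Optimality.* When $\rho_T=GR$, a constant play is optimal up to a constant factor. Otherwise, Algorithm 1 with $\varepsilon\le\rho_T$ is within a factor $O(\sqrt I)$ of optimal. It is optimal up to a universal constant when $I\le\max\{1,d(GR/B)^2\}$. The algorithm of Theorem 2(ii) is optimal for all $I$, but we do not claim that it is oracle-efficient.

*(iii) Dependence on $d$.* For $d=T$ and $G=R=B=I=y_{\max}=1$, Theorem 2(i) gives $\mathfrak R_T\ge1/2000$. This also applies to FTPRL (see Lemma 5). The constant hidden in $O((\log d+1)T^{-1/9})$ must therefore grow at least polynomially with $d$.

*(iv) Linear perturbations.* If the oracle accepts only linear perturbations, one may take $\phi(x)=\sqrt d\,x$. Then (3) holds with $\sqrt d$ replaced by $\sqrt{d\log(2d)}$.

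We next remove the bound on the multipliers. For $\kappa>0$ and $\alpha\in[0,1]$, call a feasible sequence *$(\kappa,\alpha)$-stable* if $v(0)-v(r)\le\kappa r^\alpha$ for all $r>0$. The case $\alpha=1$ is the calmness condition of exact penalty theory. Every feasible sequence is $(2GR,0)$-stable.

**Theorem 3** (Unbounded multipliers). *(i) On $(\kappa,\alpha)$-stable sequences, Algorithm 1 with $y_{\max}=\kappa T^{(1-\alpha)/2}$ satisfies*

$$
\mathfrak R_T^\infty\le\kappa\big(1+16IGR\sqrt d+7I^{3/2}B\big)T^{-\alpha/2}+16GR\sqrt{d/T}+\varepsilon.
$$

*(ii) Let $\mathcal X=[-1,1]$, $I=G=B=1$ and $T\ge2$. Every algorithm with multipliers in $[0,\infty)$ has $\mathfrak R^\infty_T\ge T^{-\alpha/2}/200$ on some $(1,\alpha)$-stable oblivious sequence that satisfies Slater's condition with margin $1/6$.*

Taking $\alpha=0$ shows that $\mathfrak R_T^\infty$ cannot be made to vanish under Lipschitz continuity and Slater's condition alone.

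The last result explains the role of the dual noise. Let $d=I=G=B=y_{\max}=1$. A *primal-only rule* consists of a continuous strictly concave function $r$ on $[0,1]$ and a distribution $\nu$ on $\mathbb R$. Both may depend on $T$ and $\mathcal X$, but they stay fixed during the run. In period $t$, the rule draws $\theta_t\sim\nu$ and plays an exact min-max point of $F_{t-1}(x,y)+r(y)-\theta_tx$.

**Proposition 1.** *For every large enough $T$, there is a finite set $\mathcal X\subset[-1,1]$ on which every primal-only rule has $\mathfrak R_T\ge T^{-1/4}/200$ for some feasible oblivious sequence.*

## 4 Regret Analysis

We show that the expected payoff in each period is close to the increment of a smoothed min-max value, and then sum over periods. For $\sigma,\mu\ge0$ and a standard Gaussian $\xi\in\mathbb R^{d+I}$, define

$$
\Psi_{\sigma,\mu}(F)=\mathbb E\,V\Big(F+\sigma\xi^\top\Phi-\frac\mu2\|y\|_2^2\Big),\qquad W=\mathbb E\max_{z\in\mathcal Z}\xi^\top\Phi(z).
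$$

By (2) and the symmetry of $\xi$, for $\sigma\le\sigma'$ and $\mu\le\mu'$,

$$
-(\sigma'-\sigma)W-\frac{(\mu'-\mu)Iy_{\max}^2}2\ \le\ \Psi_{\sigma',\mu'}(F)-\Psi_{\sigma,\mu}(F)\ \le\ (\sigma'-\sigma)W. \tag{4}
$$

### 4.1 Joint Lipschitz Continuity

**Lemma 1.** *For all $z,z'\in\mathcal Z$,*

$$
|L_t(z)-L_t(z')|\le\sqrt2\,\|\Phi(z)-\Phi(z')\|_2\qquad\text{and}\qquad|L_t(z)-L_t(z')|\le\omega:=2AR+PB.
$$

*Furthermore, $W=Aw+\beta P/\sqrt{2\pi}$, where $w=\mathbb E\max_x\theta^\top\phi(x)\le2R\sqrt d$ for a standard Gaussian $\theta\in\mathbb R^d$.*

*Proof.* Let $m(s)=\operatorname{sgn}(s)\sqrt{|s|}$. Checking equal and opposite signs gives

$$
|s-s'|\le|m(s)-m(s')|\,\big(|m(s)|+|m(s')|\big).
$$

Apply $m$ coordinatewise, and note that $\|m(x)\|_2^2=\|x\|_1\le R$. By Cauchy–Schwarz,

$$
\|x-x'\|_1\le2\sqrt R\,\|m(x)-m(x')\|_2=\|\phi(x)-\phi(x')\|_2. \tag{5}
$$

Assumption 1 gives $|L_t(x,y)-L_t(x',y')|\le A\|x-x'\|_1+B\|y-y'\|_1$. This is at most $\omega$. By (5) it is also at most $A\|\phi(x)-\phi(x')\|_2+\beta\|y-y'\|_2$, which proves the first inequality.

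The maximum defining $W$ separates over $x$ and the coordinates of $y$. Each coordinate of $y$ contributes $\beta y_{\max}/\sqrt{2\pi}$. Finally, $\|\phi(x)\|_2\le2R$ gives $w\le2R\,\mathbb E\|\theta\|_2\le2R\sqrt d$. ∎

### 4.2 Bounding the Dual Response

In this subsection and the next, $K$ is continuous on $\mathcal Z$ and $\mu$-strongly concave in $y$ for the Euclidean norm, with $\mu>0$. Write

$$
y_K(x)=\arg\max_yK(x,y),\qquad z_K(x)=(x,y_K(x)),\qquad\Delta_K(x)=K(z_K(x))-V(K)\ge0.
$$

**Lemma 2.** *Let $h$ be continuous on $\mathcal Z$ and $\lambda$-Lipschitz in $y$ for the Euclidean norm. For every $x$,*

$$
0\ \le\ \max_y(K+h)(x,y)-\big[V(K)+\Delta_K(x)+h(z_K(x))\big]\ \le\ \frac{\lambda^2}{2\mu}.
$$

*Proof.* The bracket equals $(K+h)(z_K(x))$, which gives the left inequality. Let $s=\|y-y_K(x)\|_2$. Strong concavity and the optimality of $y_K(x)$ on the convex set $\mathcal Y$ give $K(x,y)\le K(z_K(x))-\mu s^2/2$. Thus $(K+h)(x,y)$ exceeds the bracket by at most $\lambda s-\mu s^2/2\le\lambda^2/(2\mu)$. ∎

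### 4.3 Bounding the Distance between Near-Minimax Points

If two nearly optimal pairs are far apart, a little extra noise lowers the min-max value on average, because the minimizer can use whichever pair the noise favors. The next lemma makes this quantitative. For a standard Gaussian $\zeta\in\mathbb R^{d+I}$, put

$$
\Gamma(K)=2\Big[V(K)-\mathbb E_\zeta V\big(K+\sqrt\pi\,\zeta^\top\Phi\big)\Big]+\frac{\pi I\beta^2}\mu.
$$

**Lemma 3.** *For all $x,x'\in\mathcal X$,*

$$
\sqrt2\,\big\|\Phi(z_K(x))-\Phi(z_K(x'))\big\|_2\le\Delta_K(x)+\Delta_K(x')+\Gamma(K).
$$

*Proof.* Let $h=\sqrt\pi\,\zeta^\top\Phi$. Its Lipschitz constant $\lambda$ in $y$ satisfies $\mathbb E\lambda^2=\pi I\beta^2$. Set

$$
a=\Delta_K(x)+h(z_K(x)),\qquad a'=\Delta_K(x')+h(z_K(x')).
$$

Restrict the outer minimum in $V(K+h)$ to $\{x,x'\}$ and apply Lemma 2. This gives

$$
\mathbb E\,V(K+h)\le V(K)+\mathbb E\min\{a,a'\}+\frac{\pi I\beta^2}{2\mu}.
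$$

The points $z_K(x)$ and $z_K(x')$ do not depend on $\zeta$, so

$$
2\,\mathbb E\min\{a,a'\}=\Delta_K(x)+\Delta_K(x')-\mathbb E|a-a'|.
$$

Together these give $\mathbb E|a-a'|\le\Delta_K(x)+\Delta_K(x')+\Gamma(K)$.

Now $a-a'=c+Z$, where $c$ is a constant and $Z$ is a centered Gaussian with standard deviation $\sqrt\pi\,\|\Phi(z_K(x))-\Phi(z_K(x'))\|_2$. By symmetry,

$$
\mathbb E|c+Z|=\tfrac12\,\mathbb E\big(|c+Z|+|c-Z|\big)\ge\mathbb E|Z|=\sqrt2\,\|\Phi(z_K(x))-\Phi(z_K(x'))\|_2.\qquad∎
$$

### 4.4 Bounding the One-Period Error

Let $\mathcal G_t$ be generated by the history before period $t$ together with $L_t$. By Assumption 2, $\xi_t$ is independent of $\mathcal G_t$. Write $z_t=(x_t,y_t)$, $\ \ell_t=\mathbb E[L_t(z_t)\mid\mathcal G_t]$ and $\Psi_t=\Psi_{\sigma_t,\mu_t}$.

**Lemma 4.** *Almost surely,*

$$
\big|\Psi_t(F_t)-\Psi_t(F_{t-1})-\ell_t\big|\le\varepsilon+\frac{\pi W}{\sigma_t}+\frac{\pi I\beta^2}{\mu_t}.
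$$

*Proof.* Let $K=K_t$, so that $z_t=z_K(x_t)$ and $\Delta_K(x_t)\le\varepsilon$. The function $L_t$ is $\beta$-Lipschitz in $y$. Lemma 2 at the point $x_t$ gives

$$
V(K+L_t)\le V(K)+L_t(z_t)+\varepsilon+\frac{\beta^2}{2\mu_t}. \tag{6}
$$

For any $x$, Lemmas 1 and 3 give $L_t(z_K(x))\ge L_t(z_t)-\Delta_K(x)-\varepsilon-\Gamma(K)$. Insert this into the left inequality of Lemma 2. The terms $\Delta_K(x)$ cancel, and minimizing over $x$ yields

$$
V(K+L_t)\ge V(K)+L_t(z_t)-\varepsilon-\Gamma(K). \tag{7}
$$

Given $\mathcal G_t$, the expectations of $V(K)$ and $V(K+L_t)$ are $\Psi_t(F_{t-1})$ and $\Psi_t(F_t)$. The vector $\sigma_t\xi_t+\sqrt\pi\zeta$ has the law of $\sigma'\xi$, where $\sigma'=\sqrt{\sigma_t^2+\pi}\le\sigma_t+\pi/(2\sigma_t)$. So (4) gives

$$
\mathbb E[\Gamma(K)\mid\mathcal G_t]=2\big[\Psi_{\sigma_t,\mu_t}(F_{t-1})-\Psi_{\sigma',\mu_t}(F_{t-1})\big]+\frac{\pi I\beta^2}{\mu_t}\le\frac{\pi W}{\sigma_t}+\frac{\pi I\beta^2}{\mu_t}.
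$$

Taking conditional expectations in (6) and (7) proves the lemma. ∎

### 4.5 Bridging the Smoothed Value and the ESA Regret

*Proof of Theorem 1.* Put $\sigma_0=\mu_0=0$, so that $\Psi_0=V$ and $\Psi_0(F_0)=0$. Then

$$
\sum_{t=1}^T\big[\Psi_t(F_t)-\Psi_t(F_{t-1})\big]-V(F_T)=\big[\Psi_T(F_T)-\Psi_0(F_T)\big]-\sum_{t=1}^T\big[\Psi_t(F_{t-1})-\Psi_{t-1}(F_{t-1})\big].
$$

By (4), the first bracket on the right and the final sum both lie in the interval

$$
\big[-\sigma_TW-\mu_TIy_{\max}^2/2,\ \ \sigma_TW\big].
$$

Their difference is therefore at most the length of this interval, $(4W+2\beta P)\sqrt T$, in absolute value.

We have $I\beta^2/\mu_t=\beta P/(4\sqrt t)$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. So the errors in Lemma 4 sum to at most $\varepsilon T+(\pi W+\pi\beta P/2)\sqrt T$. Substituting the value of $W$ gives, almost surely,

$$
\Big|\sum_{t=1}^T\ell_t-V(F_T)\Big|\le\Big[(4+\pi)W+\Big(2+\frac\pi2\Big)\beta P\Big]\sqrt T+\varepsilon T\le(7.5Aw+6.5\beta P)\sqrt T+\varepsilon T. \tag{8}
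$$

The sum $M_T=\sum_{t\le T}(L_t(z_t)-\ell_t)$ is a martingale. By Lemma 1, each increment lies conditionally in an interval of length $\omega$. Hence

$$
\mathbb E|M_T|\le\omega\sqrt T/2=(AR+PB/2)\sqrt T. \tag{9}
$$

Combining (8), (9) and $w\le2R\sqrt d$ proves (3). By the Azuma–Hoeffding inequality, $|M_T|\le\omega\sqrt{T\log(2/\delta)/2}$ with probability at least $1-\delta$. This proves the second claim. ∎

The proof uses $\phi$ only through its continuity, inequality (5) and the number $w$. The map $\phi(x)=\sqrt d\,x$ also satisfies $\|x-x'\|_1\le\|\phi(x)-\phi(x')\|_2$, and it has $w\le R\sqrt d\,\mathbb E\|\theta\|_\infty\le R\sqrt{2d\log(2d)}$. This proves Remark 1(iv).

## 5 Minimax Analysis

### 5.1 Bounding the Minimax Regret from Below

Let $n=\lfloor T/2\rfloor$, so that $T/3\le n\le T/2$. Each construction fixes $L_1,\dots,L_n$ and continues in one of two ways.

- The *zero continuation* has $L_t=0$ for $t>n$.
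- The *random continuation* has finitely many outcomes and is independent of the learner. It satisfies $\mathbb E[L_t\mid L_1,\dots,L_{t-1}]=0$ for $n<t\le2n$, and $L_t=0$ for $t>2n$.

Let $V^0$ and $V^1$ be the cumulative benchmarks of the two continuations. The benchmark is $V(F_T)$ for $\mathfrak R_T$, and $Tv(0)$ for $\mathfrak R_T^\infty$.

**Lemma 5.** *Every algorithm has regret at least $|V^0-\mathbb EV^1|/(2T)$ on the zero continuation or on some outcome of the random continuation. This remains true if its payoff in period $t$ is an average of $L_t$ over several points chosen before $L_t$ is seen, as in FTPRL.*

*Proof.* Fix the algorithm's random seed, and let $s$ be its total payoff in the first $n$ periods. On the zero continuation its cumulative error is $|s-V^0|$. On the random continuation the later payoffs have mean zero, so its mean error is at least $|s-\mathbb EV^1|$. These two numbers sum to at least $|V^0-\mathbb EV^1|$. Now average over the seed. ∎

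Below, $\epsilon_t$ and $\epsilon_{tj}$ are independent uniform signs. A sum $S$ of $m$ such signs has $\mathbb ES^4\le3m^2$. The Paley–Zygmund inequality for $S^2$ and symmetry give

$$
\Pr(S\ge\sqrt m/2)=\Pr(S\le-\sqrt m/2)\ge3/32. \tag{10}
$$

*Proof of Theorem 2(i).* Take all $I$ constraints equal to a single function $g_t$. Then

$$
V(F_T)=\min_x\Big[\sum_tf_t(x)+P\Big(\sum_tg_t(x)\Big)_+\Big],\qquad P\ge1.
$$

*The dimension term.* Choose a maximal set $p_1,\dots,p_N\in\mathcal X$ with pairwise $\ell_1$-distances at least $R/2$. The balls of radius $R/2$ around these points cover $\mathcal X$, so comparing volumes gives $N\ge2^d$. Let

$$
u_j(x)=G\,(R/4-\|x-p_j\|_1)_+,\qquad u=\sum_ju_j.
$$

At most one $u_j$ is positive at any point. If $u_j(x)>0$ and $u_l(x')>0$ with $j\ne l$, the triangle inequality gives $u_j(x)+u_l(x')\le G\|x-x'\|_1$. So every signed sum of the $u_j$ is $G$-Lipschitz and bounded by $GR/4\le B$. All the $u_j$ vanish at the point $x^\circ$ of the segment $[p_1,p_2]$ at distance $R/4$ from $p_1$.

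Set $k=\min\{n,\lceil d/4\rceil\}$ and $a=\min\{1,P\sqrt{k/(8n)}\}$. Then $a\ge\frac14\min\{1,P\sqrt{d/T}\}$. For $t\le n$, use $f_t=-au$ and $g_t=(a/P)u$. In the random continuation, use $f_t=0$ and $g_t=\sum_j\epsilon_{tj}u_j$. The point $x^\circ$ is always feasible. We have $V^0=0$, and $V^1\le0$ on every outcome.

Let $S_j=\sum_t\epsilon_{tj}$. Split its $n$ terms into $k$ blocks, each of length at least $n/(2k)$. Applying (10) to every block gives

$$
\Pr\big(S_j\le-\sqrt{nk/8}\big)\ge(3/32)^k\ge2^{-4k}\ge2^{-d-3}.
$$

The $S_j$ are independent, so this event occurs for some $j$ with probability at least $1-e^{-1/8}>1/9$. In that case $p_j$ is feasible, because $an/P\le\sqrt{nk/8}$. It follows that $V^1\le-anGR/4$. Lemma 5 gives a sequence with

$$
\mathfrak R_T\ge\frac{aGR}{216}\ge\frac1{864}\min\Big\{GR,\ \frac{PGR\sqrt d}{\sqrt T}\Big\}. \tag{11}
$$

*The magnitude term.* For $t\le n$, use $f_t(x)=-G\,(x^{(1)})_+$ and $g_t(x)=G\min\{x^{(1)},0\}$. Now set $k=\lceil\sqrt n/2\rceil$ and $b=\min\{B,nGR/(Pk)\}$. In the random continuation, use $f_t=0$ and the constant function $g_t=b\epsilon_t$ until the running sum of signs first reaches $k$. Use $g_t=0$ afterwards.

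The total $S$ of these constants satisfies $S\le bk\le nGR/P$. Hence the point with $x^{(1)}=-R$ is always feasible. The penalized objective is nonnegative where $x^{(1)}<0$. Its minimum over $x^{(1)}\ge0$ is $-nGR+PS_+\le0$. Therefore $V^1-V^0=PS_+$.

By (10), $S=bk$ with probability at least $3/32$. Lemma 5 gives a sequence with

$$
\mathfrak R_T\ge\frac3{64T}\min\{nGR,\ PBk\}\ge\frac3{256}\min\Big\{GR,\ \frac{PB}{\sqrt T}\Big\}. \tag{12}
$$

The larger of the bounds (11) and (12) is at least $\rho_T/1728$. ∎

### 5.2 Bounding the Minimax Regret from Above

We use Dudley's inequality [19, Section 8.1] in the following form. Let $M$ be a process with continuous paths on a compact metric space $(\mathcal X,\varrho)$. Suppose that $\Pr(|M(x)-M(x')|>s)\le2e^{-s^2/(2\varrho(x,x')^2)}$ for all $x\ne x'$ and $s>0$. Then, for any $x^0\in\mathcal X$,

$$
\mathbb E\sup_x|M(x)-M(x^0)|\le C_0\int_0^\infty\sqrt{\log N(s)}\,ds,
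$$

where $N(s)$ is the covering number at radius $s$ and $C_0$ is universal.

*Proof of Theorem 2(ii).* On a feasible sequence, $V(F_T)$ lies between the minimum and the maximum of $\sum_tf_t$. Playing a fixed point with $y_t=0$ therefore gives $\mathfrak R_T\le2GR$. It remains to attain the second term of $\rho_T$.

*Step 1: a finite game.* Fix $x^0\in\mathcal X$. Adding a constant to $f_t$ does not change the regret, so assume $f_t(x^0)=0$. The admissible Lagrangians are then bounded by $2GR+PB$. By the Arzelà–Ascoli theorem, they contain a finite $(GR/\sqrt T)$-net $\mathcal N$ for the uniform norm. By (2), rounding each observed $L_t$ to $\mathcal N$ changes the regret by at most $2GR/\sqrt T$. So assume $L_t\in\mathcal N$.

Let $\mathcal P\subset\mathbb R^{\mathcal N}$ be the convex hull of $\{(L(z))_{L\in\mathcal N}:z\in\mathcal Z\}$. This set is compact. Each $p\in\mathcal P$ lists the expected payoffs of some finitely supported distribution on $\mathcal Z$. Define

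$$
U_T(s,F)=|s-V(F)|,\qquad U_{t-1}(s,F)=\min_{p\in\mathcal P}\max_{L\in\mathcal N}U_t(s+p_L,\,F+L).
$$

The algorithm keeps the sum $s$ of its conditionally expected payoffs, and samples from a distribution that attains this minimum. This ensures $|s-V(F_T)|\le U_0(0,0)$ at the end of every sequence. As in (9), sampling adds at most $\omega\sqrt T/2$ to the expected cumulative error.

*Step 2: duality.* Partial minimization over a convex set preserves convexity. By backward induction, each $U_t$ is therefore convex, and hence continuous, in $s$. At each state, the minimax theorem provides a distribution $q$ on $\mathcal N$ such that

$$
U_{t-1}(s,F)\le\mathbb E_{L\sim q}\,U_t(s+p_L,\,F+L)\qquad\text{for all }p\in\mathcal P. \tag{13}
$$

Consider an auxiliary process started at $(s_0,F_0)=(0,0)$. At step $t$, let $q_t$ be the distribution in (13) for the current state. Put $\bar L_t=\mathbb E_{L\sim q_t}L$ and $\bar F_t=\sum_{\tau\le t}\bar L_\tau$.

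By (2), the number $V(\bar F_t)-V(\bar F_{t-1})$ lies between $\min\bar L_t$ and $\max\bar L_t$. Mixing a minimizer and a maximizer of $\bar L_t$ thus gives a point $p_t\in\mathcal P$ with

$$
\mathbb E_{L\sim q_t}\,p_{t,L}=V(\bar F_t)-V(\bar F_{t-1}).
$$

Draw $L_t\sim q_t$ and set $s_t=s_{t-1}+p_{t,L_t}$. Then $s_t-V(\bar F_t)$ is a martingale whose increments have variance at most $(2GR+PB)^2$. Iterating (13) and using (2),

$$
U_0(0,0)\le\mathbb E|s_T-V(F_T)|\le(2GR+PB)\sqrt T+\mathbb E\|F_T-\bar F_T\|_\infty. \tag{14}
$$

*Step 3: chaining.* Write $(F_T-\bar F_T)(x,y)=M_0(x)+\sum_i\gamma_iM_i(x)$. Here $M_0$ and $M_i$ are the sums of the conditionally centered functions $f_t$ and $g_{it}$. By Azuma–Hoeffding, each of these processes satisfies Dudley's hypothesis with $\varrho(x,x')=G\sqrt T\|x-x'\|_1$.

The set $\mathcal X$ is covered by at most $(1+2R/s)^d$ balls of $\ell_1$-radius $s$, and by one ball if $s\ge2R$. Also $M_0(x^0)=0$, and $\mathbb E|M_i(x^0)|\le B\sqrt T$ for $i\ge1$. Hence, for a universal $C_1$,

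$$
\mathbb E\|F_T-\bar F_T\|_\infty\le C_1(1+P)GR\sqrt{dT}+PB\sqrt T.
$$

Substitute this into (14) and use $P\ge1$. Step 1 then gives $\mathfrak R_T\le CP(GR\sqrt d+B)/\sqrt T$. ∎

## 6 Conclusion

Perturbing the thresholds together with the target yields ESA regret $O(\sqrt{d/T})$ with one oracle call per period, and no algorithm can improve this dependence on $T$ or $d$. With unbounded multipliers, the optimal rate is set by the sensitivity of the offline value to the thresholds.

One gap remains. When there are many more constraints than variables, the bound for Algorithm 1 can exceed the minimax regret by a factor of up to $\sqrt I$. We do not know whether an oracle-efficient algorithm can avoid this factor.

## References

[1] S. Pan, J. Xu, W. Huang. Online non-convex optimization with long-term non-convex constraints. arXiv:2311.02426.

[2] S. Mannor, J. N. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.

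[3] M. Castiglioni, A. Celli, A. Marchesi, G. Romano, N. Gatti. A unifying framework for online optimization with long-term constraints. *NeurIPS*, 2022.

[4] L. Zhang, H. Liu, X. Xiao. Regrets of proximal method of multipliers for online non-convex optimization with long term constraints. *J. Global Optimization*, 2023.

[5] A. Sinha, R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

[6] A. Rivera Cardoso, H. Wang, H. Xu. The online saddle point problem and online convex optimization with knapsacks. arXiv:1806.08301.

[7] A. Rivera Cardoso, J. Abernethy, H. Wang, H. Xu. Competing against equilibria in zero-sum games with evolving payoffs. arXiv:1907.07723.

[8] A. Vyas, B. Bullins. Online min-max optimization: From individual regrets to cumulative saddle points. arXiv:2602.10565.

[9] N. Agarwal, A. Gonen, E. Hazan. Learning in non-convex games with an optimization oracle. *COLT*, 2019.

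[10] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.

[11] A. S. Suggala, P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. *ALT*, 2020.

[12] M. Charikar, C. Pabbaraju, A. Tewari. From non-convex to strongly convex: Curvature-adaptive FTPL for online optimization. arXiv:2606.02948.

[13] J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.

[14] Yu. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

[15] M. Dudík, N. Haghtalab, H. Luo, R. E. Schapire, V. Syrgkanis, J. Wortman Vaughan. Oracle-efficient online learning and auction design. *FOCS*, 2017.

[16] G. Buzaglo, E. Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760.

[17] J. Abernethy, A. Agarwal, P. L. Bartlett, A. Rakhlin. A stochastic view of optimal regret through minimax duality. *COLT*, 2009.

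[18] A. Rakhlin, K. Sridharan, A. Tewari. Online learning: Beyond regret. *COLT*, 2011.

[19] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## Appendix A: Unbounded Multipliers

*Proof of Theorem 3(i).* Evaluating at an optimal feasible point gives $V(F_T)/T\le v(0)$. Conversely, let $x$ attain the outer minimum in $V(F_T)$, and put $r=\max_i\big(\frac1T\sum_tg_{it}(x)\big)_+$. Then

$$
V(F_T)/T\ge v(r)+y_{\max}r.
$$

If $r\le T^{-1/2}$, stability gives $v(0)-v(r)\le\kappa T^{-\alpha/2}$. If $r>T^{-1/2}$, it gives $v(0)-v(r)\le\kappa r^\alpha\le y_{\max}r$. In both cases,

$$
0\le v(0)-V(F_T)/T\le\kappa T^{-\alpha/2}.
$$

Add this to (3), with $P=I\kappa T^{(1-\alpha)/2}$. ∎

*Proof of Theorem 3(ii).* We apply Lemma 5. Let $\delta=1/(4\sqrt n)$. For $t\le n$, use

$$
f_t(x)=-\delta^\alpha x_+,\qquad g_t(x)=\min\{x,0\}+\delta x_+.
$$

In the random continuation, use $f_t=0$ and $g_t=\epsilon_t/2$. Let $S$ be the total of these constants, with $S=0$ for the zero continuation. At $x=-1$, the cumulative constraint is $-n+S\le-n/2\le-T/6$. This is the claimed Slater margin.

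With $\Pi$ denoting projection onto $[0,1]$, the optimal value is

$$
v(r)=-\frac{n\delta^\alpha}T\,\Pi\Big(\frac{Tr-S}{n\delta}\Big).
$$

Hence $v(0)-v(r)\le\delta^\alpha\min\{1,r/\delta\}\le r^\alpha$, and every sequence is $(1,\alpha)$-stable.

We have $V^0=0$ and $V^1\le0$. By (10), $S\le-n\delta$ with probability at least $3/32$, and then $V^1=-n\delta^\alpha$. Lemma 5 gives $\mathfrak R_T^\infty\ge\delta^\alpha/64$. Since $\delta\ge(8T)^{-1/2}$, this is at least $T^{-\alpha/2}/200$. ∎

## Appendix B: Perturbing the Primal Variable Alone

*Proof of Proposition 1.* Let $m=\lceil T^{3/4}/200\rceil$, and let $N$ be a multiple of $8$ with $T/(400m)\le N\le T/(200m)$. For large $T$ such an $N$ exists, and $N\ge16$, $N^2\le8m$ and $41m\le n=\lfloor T/2\rfloor$. Take

$$
\mathcal X=\{-1\}\cup\{j/N:0\le j\le N\},
$$

and call $j/N$ an *odd point* if $j$ is odd.

Let $\psi(c)=\max_{y\in[0,1]}\{cy+r(y)\}$. This function is convex and differentiable, and $\psi'(c)\in[0,1]$ is the maximizer. If $F_{t-1}(x,y)=f(x)+yg(x)$, the rule minimizes $f(x)+\psi(g(x))-\theta_tx$ and plays $y_t=\psi'(g(x_t))$.

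Suppose the proposition fails. Then, on every feasible sequence,

$$
\Big|\,\mathbb E\sum_tL_t(x_t,y_t)-V(F_T)\Big|\le m. \tag{15}
$$

*Step 1: the noise is small.* Take $g_t=0$ and $f_t(x)=2mx/T$. Every payoff is at least $V(F_T)/T=-2m/T$. When $\theta_t>2m$, the rule plays $x_t=1$. So (15) gives $4m\Pr(\theta>2m)\le m$ for $\theta\sim\nu$. Using $-f_t$ bounds the other tail, and hence $\Pr(|\theta|\le2m)\ge1/2$.

*Step 2: the multiplier changes quickly.* Take $f_t=0$ and $g_t=-4m/T$. Then $V(F_T)=0$ and $y_t\ge\psi'(-4m)$. So (15) gives $\psi'(-4m)\le1/4$.

Next let $\delta=40m/T$. Take $(f_t,g_t)=(\delta,0)$ at $x=-1$, and $(0,\delta)$ elsewhere. Then $V(F_T)=\delta T$, and every payoff is at most $\delta$. Suppose that $\psi'(40m)\le3/4$. When $t-1\ge T/4$ and $|\theta_t|\le2m$, the rule's objective at $-1$ exceeds its objective at $0$ by at least $\delta(t-1)/4-2m>0$. The rule then avoids $-1$ and earns at most $3\delta/4$. Its expected total shortfall is at least $\frac T2\cdot\frac12\cdot\frac\delta4>m$, contradicting (15). Hence $\psi'(40m)>3/4$.

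Since $\psi'$ is nondecreasing with values in $[0,1]$, there are integers $c_0\in[-5m,-4m-1]$ and $c_1\in[40m,41m-1]$ with

$$
\psi'(c_j+1)-\psi'(c_j)\le1/m,\qquad j=0,1.
$$

*Step 3: an alternating sequence.* Let $g=c_1$ at odd points and $g=c_0$ elsewhere. For a parameter $u\in[3m,5m]$, let

$$
f(x)=4mx^2-ux-\psi(g(x)).
$$

Both functions have Lipschitz constant at most $13m+46mN\le n$, and $|g|\le n$. We may therefore use $(f/n,g/n)$ in each of the first $n$ periods.

Continue either with zeros, or with $\lfloor n/2\rfloor\ge T/5$ pairs of periods followed by zeros. In each pair $f_t=0$, and $g_t$ is the constant $1$ and then the constant $-1$. Both continuations have the same $F_T$, and $x=-1$ is feasible. By (15), the expected total payoff of the pairs is at most $2m$.

Put $x^*=(\theta+u)/(8m)$. In the first period of a pair, the rule picks a minimizer $x$ of $4m(x-x^*)^2$ and earns $y=\psi'(g(x))$. In the second, it picks a minimizer $x'$ of the same function plus $h=\psi(g+1)-\psi(g)$, and earns $-y'=-\psi'(g(x')+1)$. The function $h$ takes one value at odd points, which exceeds $3/4$, and one value elsewhere, which is at most $1/4$.

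The bounds below hold for every choice of minimizers, so we may compute expectations with the same $\theta$ in both periods. Adding the two optimality inequalities gives $h(x')\le h(x)$. Two cases remain:

- The points $x$ and $x'$ are both odd or both not odd. Then $y-y'\ge-1/m$.
- Only $x$ is odd. Then $y-y'\ge1/2$.

The second case is forced when $x^*$ is at distance $(1/2-s)/N$ from an odd point, with $0<s<N^2/(16m)$. That odd point is then the unique first minimizer. Its nearer neighbor has a quadratic cost that is larger by only $8ms/N^2<1/2$, so this neighbor beats every odd point in the second period.

Draw $u$ uniformly from $[3m,5m]$. For $|\theta|\le2m$, the point $x^*$ is uniform on a subinterval of $[0,1]$ of length $1/4$. This length is a multiple of $2/N$, so the forcing event has conditional probability $N^2/(16m)$. Averaging over $u$ and $\theta$,

$$
\mathbb E[y-y']\ge\frac12\cdot\frac12\cdot\frac{N^2}{16m}-\frac1m\ge\frac{N^2}{128m}.
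$$

Summing over the pairs gives $2m\ge TN^2/(640m)$. Since $N\ge T/(400m)$, this forces $m\ge T^{3/4}/120$. For large $T$, that contradicts the choice of $m$. ∎
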